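# The exact minimax risk in Berkson regression with normal measurement error and bounded design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression with normal Berkson error of known variance $\sigma^2$ when the design fills a compact interval $J$. For a weighted Sobolev class of integer order $\beta$ with an exponential growth bound, Meister (2010) placed the minimax risk between the orders $(\log n)^{-\beta}$ and $(\log n/\log\log n)^{-\beta}$. For the same class, designs and Gaussian-weighted squared loss, we show that it equals $C_G(\sigma^2/(2K_n))^\beta(1+O(K_n^{-1/5}))$. Here $C_G$ is the Sobolev bound, and $K_n\sim\log n/\log\log n$ solves $(32\sigma^2K_n/(e|J|^2))^{K_n}=n$. A new estimator attains this value without knowledge of the class, whereas the earlier one asymptotically exceeds it by a factor greater than $2^\beta$. The lower bound holds for every distribution of the regression errors, even if they vanish.

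*AMS subject classifications:* 62G08, 62C20

*Keywords:* Berkson error; Analytic continuation; Deconvolution; Hermite expansions; Sharp minimax constant

## 1. Introduction

In a Berkson experiment one records the nominal value of a covariate, while the response is generated by a perturbed value that is never seen. The observations are $(X_j,Y_j)$, $j=1,\dots,n$, where

$$Y_j=g(X_j+\delta_j)+\varepsilon_j, \tag{1}$$

and $g$ is to be estimated. The design vector $(X_1,\dots,X_n)$ may be fixed or random. This vector and $\delta_1,\varepsilon_1,\dots,\delta_n,\varepsilon_n$ are independent, with distributions not depending on $g$. We take $\delta_j\sim N(0,\sigma^2)$ with known $\sigma>0$, and suppose that $E\varepsilon_j=0$ and $E\varepsilon_j^2\le C_\varepsilon$.

The model goes back to Berkson [1]. Nonparametric estimators were proposed by Delaigle et al. [2] and, for mixtures of Berkson and classical errors, by Carroll et al. [3] and Yin et al. [4]. Schennach [5] handles unknown error distributions by means of an instrument. Proksch et al. [6] construct confidence bands for ordinary smooth errors and designs that eventually exhaust the real line.

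The closest work to ours is that of Meister [7]. He observed that normal errors make $E(Y_j\mid X_j=x)$ analytic, so that a design confined to a compact interval $J$ identifies $g$ everywhere. His main result, Theorem 1 of [7], concerns the risk $E\|\hat g-g\|_w^2$, where

$$\|f\|_w^2=\int f(x)^2\exp\big(-x^2/(2\sigma^2)\big)\,dx/\sigma .$$

For a Hermite series estimator it gives the bound $O((\log n/\log\log n)^{-\beta})$, uniformly over a class $\mathcal G$ of smoothness $\beta$ and Sobolev bound $C_G$, which is recalled in Section 3. His Theorem 2 gives a lower bound of order $(\log n)^{-\beta}$, for $\beta>2$, large $C_G$ and standard normal $\varepsilon_j$. We know of no later work that closes this gap.

We determine the minimax risk itself. Suppose, for instance, that the $X_j$ are i.i.d. on $J$ with a density bounded away from zero. Then, for every integer $\beta\ge1$ and every $C_G>0$,

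$$\inf_{\hat g}\sup_{g\in\mathcal G}E\|\hat g-g\|_w^2=C_G\left[\frac{\sigma^2}{2\log n}\Big(\log\log n-\log\log\log n+\log\frac{32\sigma^2}{e|J|^2}+o(1)\Big)\right]^\beta, \tag{2}$$

where $|J|$ is the length of $J$. So the iterated logarithm in [7] cannot be removed. The estimator of [7] can nevertheless be improved, because one can recover asymptotically more than twice as many Hermite coefficients as it uses. To the precision of (2), the design matters only through $|J|$. The theorems also cover intervals that shrink or grow slowly with $n$.

Several ingredients have precedents. The link between Taylor and Hermite coefficients, and the comparison of $g$ with $-g$ in the lower bound, are taken from [7]. Extrapolation of analytic functions by least squares polynomials is analysed by Demanet and Townsend [8] and Batenkov et al. [9]. Sharp constants for supersmooth density deconvolution with dominating bias were found by Efromovich [10] and by Butucea and Tsybakov [11], the latter with a two-point lower bound. Gaillac and Gautier [12] obtain powers of $\log n/\log\log n$ as minimax rates in a random coefficients model with bounded regressors.

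The main obstacle to a lower bound in model (1) is that the distribution of $Y_j$ depends nonlinearly on $g$. Two functions with almost the same conditional mean may be told apart through other features of that distribution. We therefore perturb the phase of a sine wave so that the whole distribution of $g(x+\delta_j)$ is exactly symmetric at many prescribed points $x$. Perturbations that preserve or enforce Gaussian moment conditions have been used for lower bounds in learning theory; see [13–15]. Our construction must work at all levels of $g$ simultaneously, and at the asymptotically smallest possible frequency.

Section 2 defines the estimator, Section 3 states the results, and Section 4 contains the proofs.

## 2. Methodology

Throughout, const denotes a positive constant that may change from line to line and depends neither on $n$ nor on the particular $g$. As in [7], we assume that

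$$|g(x)|\le C\exp(D|x|),\qquad x\in\mathbb R, \tag{3}$$

for some $C,D>0$. Let $\phi$ be the standard normal density, and let $h_k$ be the Hermite polynomials, orthonormal with respect to $\phi$. Their generating function is

$$\sum_{k\ge0}h_k(y)\,x^k/\sqrt{k!}=\exp(xy-x^2/2). \tag{4}$$

Put $\theta_k=\int g(\sigma y)h_k(y)\phi(y)\,dy$ and $p(z)=\int g(\sigma y)\phi(y-z)\,dy$. Then $E(Y_j\mid X_j=x)=p(x/\sigma)$, and

$$g(x)=\sum_{k\ge0}\theta_kh_k(x/\sigma),\qquad \|g\|_w^2=\sqrt{2\pi}\sum_{k\ge0}\theta_k^2,\qquad p(z)=\sum_{k\ge0}\theta_k\frac{z^k}{\sqrt{k!}}, \tag{5}$$

where the first series converges in $\|\cdot\|_w$.

By (5), a polynomial with $K$ coefficients fitted to $p$ yields at most $K$ of the $\theta_k$. To do better, note that $|\phi(y-z)|=\phi(y-\operatorname{Re}z)\exp((\operatorname{Im}z)^2/2)$. Under (3) the entire function $p$ can thus have Gaussian growth in the imaginary direction only. We spread this growth evenly over all directions by passing to $P(z)=\exp(z^2/4)p(z)$, which satisfies

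$$|P(z)|\le\text{const}\cdot\exp\big(|z|^2/4+D\sigma|z|\big). \tag{6}$$

Up to scaling, $P$ is the Bargmann transform [16] of $g(\sigma\,\cdot)$.

Let $\hat P(z)=\sum_{l<K}\hat b_lz^l$ minimize

$$\sum_{j=1}^n\Big(\exp\big(X_j^2/(4\sigma^2)\big)Y_j-q(X_j/\sigma)\Big)^2$$

over all real polynomials $q$ of degree less than $K$. If the minimizer is not unique, take the one with the shortest coefficient vector. The Taylor expansion of $\exp(-z^2/4)\hat P(z)$ provides an estimate of every $\theta_k$, including those with $k\ge K$:

$$\tilde\theta_k=\sqrt{k!}\sum_{\substack{l+2m=k\\ 0\le l<K,\ m\ge0}}\hat b_l\,\frac{(-1/4)^m}{m!}.$$

Let $\hat\theta_k$ be the point of $[-K,K]$ nearest to $\tilde\theta_k$. This truncation only guards against degenerate designs. Our estimator is

$$\hat g(x)=\sum_{k=0}^{M-1}\hat\theta_kh_k(x/\sigma),\qquad M=\lfloor2K(1-\eta)\rfloor, \tag{7}$$

with $K$ and a small $\eta>0$ to be specified. It has almost $2K$ terms, although only $K$ parameters are fitted.

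## 3. Asymptotics

Fix an integer $\beta\ge1$ and constants $C_G,C,D>0$. The class $\mathcal G$ of [7] consists of all $\beta$ times differentiable functions that satisfy (3) and

$$\|x^kg^{(j)}\|_w^2\le C_G\qquad\text{for all integers } j,k\ge0 \text{ with } j+k\le\beta. \tag{8}$$

Let $J=J_n$ be a nonrandom compact interval of positive length. For $n\ge2$, define $K_n>0$ by

$$\Big(\frac{32\sigma^2K_n}{e|J|^2}\Big)^{K_n}=n,\qquad\text{that is,}\qquad K_n=\frac{\log n}{W\big(32\sigma^2\log n/(e|J|^2)\big)}, \tag{9}$$

where $W$ is the inverse of $x\mapsto xe^x$ on $(0,\infty)$. Put

$$\tau=\tau_n=\max\Big\{1,\ \max_{x\in J}|x|/\sigma\Big\},\qquad \eta_n=(\tau^2/K_n)^{1/5},\qquad \rho_n=C_G\Big(\frac{\sigma^2}{2K_n}\Big)^\beta .$$

We use two conditions on the design. The second is needed only for the upper bound.

**Condition D1:** Almost surely $X_1,\dots,X_n\in J$. Moreover, $K_n\to\infty$ and $\tau^2/K_n\to0$.

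**Condition D2:** Divide $J$ into $\lceil4K_n^2\rceil$ cells of equal length. With probability $1-O(e^{-K_n})$, every cell contains at least $n\exp(-\sqrt{K_n})$ design points.

By (9), the limits in D1 hold for every fixed $J$. They also hold for subintervals of a fixed compact set with $\log(1/|J_n|)=o(\log n)$, and for $J_n=[-b_n,b_n]$ with $1\le b_n=o(\sqrt{\log n})$.

Condition D of [7] allows two kinds of design in a fixed compact interval. One is i.i.d., with a density bounded above and away from zero on that interval. The other is fixed, with consecutive spacings between $\text{const}/n$ and $\text{const}\cdot\log n/n$. In the latter case we take $J=[\min_jX_j,\max_jX_j]$.

**Lemma 1.** *Under D1, Condition D2 holds if the $X_j$ are i.i.d. with a density at least $\mathrm{const}/|J|$ on $J$. Condition D of [7] implies D1 and D2, with $\tau=O(1)$ and $K_n\sim\log n/\log\log n$.*

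The following approximation bound enters both the upper and the lower bound, and it explains the form of (9). The $N$ Chebyshev nodes of an interval are the zeros of the $N$th Chebyshev polynomial, mapped affinely to that interval.

**Lemma 2.** *Let $\tau\ge1$ and $N\ge4\tau^2$, and let $I\subset[-\tau,\tau]$ be an interval of length $4\lambda>0$. Let $F$ be entire with $|F(z)|\le\exp(|z|^2/4+d|z|)$, where $d\ge0$. Let $F_N$ be the polynomial of degree less than $N$ that interpolates $F$ at the $N$ Chebyshev nodes of $I$. Then, with $c$ depending only on $d$,*

$$|F(z)-F_N(z)|\le e^{c\tau\sqrt N}\Big(\frac e{2N}\Big)^{N/2}\times\begin{cases}\lambda^N,& z\in I,\\ (|z|+\tau)^N,& |z|\le\sqrt{2N}-1.\end{cases}$$

**Theorem 1.** *Assume D1 and D2. Choose integers $K\le K_n$ with $K/K_n\to1$, and $\eta\asymp\eta_n$. Then the estimator (7) satisfies*

$$\sup_{g\in\mathcal G}E\|\hat g-g\|_w^2\le C_G\Big(\frac{\sigma^2}{2K}\Big)^\beta\big(1+O(\eta_n)\big).$$

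The tuning does not involve $\beta$, $C_G$, $C$, $D$ or $C_\varepsilon$. The choice $K=\lfloor K_n\rfloor$ gives the bound $\rho_n(1+O(\eta_n))$. Under Condition D of [7], one may also take $K=\lfloor\log n/\log\log n\rfloor$ and $\eta=K^{-1/5}$. This gives $\rho_n(1+o(1))$ without knowledge of $J$.

The lower bound rests on the following construction.

**Lemma 3.** *There are constants $N_0$ and $c_0,c_1,\dots$ with the following property. Let $N\ge N_0$ and $1\le\tau\le\sqrt N/5$, and let $x_1,\dots,x_N\in[-\tau,\tau]$ be distinct. Put*

$$L=N+\lceil12\tau\sqrt N\rceil,\qquad\omega=(2L+4\sqrt L)^{1/2},\qquad\Delta=\pi/\omega .$$

*Then there is a smooth function $v:\mathbb R\to\mathbb R$, with $\sup|v^{(j)}|\le c_j\exp(-N^{1/4}/3)$ for every $j\ge0$, such that $S(t)=t+v(t)$ satisfies*

$$\sum_{l\in\mathbb Z}(-1)^l\,\phi\big(S(t+l\Delta)-x_m\big)\,S'(t+l\Delta)=0\qquad\text{for all } t\in\mathbb R,\ m=1,\dots,N. \tag{10}$$

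For standard normal $\delta$, identity (10) makes the distribution of $\sin(\omega S^{-1}(x_m+\delta))$ symmetric about zero for every $m$.

**Theorem 2.** *Assume D1. Let the $\varepsilon_j$ have arbitrary known distributions, possibly degenerate at zero. With the infimum taken over all estimators in model (1),*

$$\inf_{\hat g}\sup_{g\in\mathcal G}E\|\hat g-g\|_w^2\ge\rho_n\big(1-O(\tau/\sqrt{K_n})\big).$$

*Moreover, for all fixed $a<b$,*

$$\inf_{\hat g}\sup_{g\in\mathcal G}E\int_a^b|\hat g(x)-g(x)|^2dx\ge\frac{b-a}{\sqrt{2\pi}}\,\rho_n\,(1-o(1)).$$

The weight in $\|\cdot\|_w$ is bounded away from zero on $[a,b]$, so the two theorems give the following.

**Corollary 1.** *Under D1 and D2,*

$$\inf_{\hat g}\sup_{g\in\mathcal G}E\|\hat g-g\|_w^2=\rho_n\big(1+O(\eta_n)\big),$$

*and the minimax mean integrated squared error on any fixed interval $[a,b]$ is of exact order $\rho_n$.*

Formula (2) follows from $W(x)=\log x-\log\log x+o(1)$, because $\eta_n\log\log n\to0$ for fixed $J$. Under Condition D of [7], the rate $(\log n/\log\log n)^{-\beta}$ is optimal even on intervals $[a,b]$ inside the design range.

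The next result shows that a polynomial estimator needs the additional terms in (7).

**Proposition 1.** *Let $m_n\to\infty$ be nonrandom. Every estimator $\tilde g$ whose values are polynomials of degree at most $m_n$ satisfies*

$$\sup_{g\in\mathcal G}E\|\tilde g-g\|_w^2\ge C_G(\sigma^2/m_n)^\beta(1-o(1)).$$

For each tuning permitted by Theorem 1 of [7], the estimator there has degree at most $m_n\sim\gamma\log n/\log\log n$ with some $\gamma\in(0,1)$. Its maximal risk is therefore at least $(2/\gamma)^\beta(1-o(1))$ times that of (7).

All these statements are asymptotic. Since $K_n$ grows very slowly, we make no claim about the relative merits of the two estimators in moderate samples. We also leave open the exact constant for the unweighted loss on $[a,b]$.

## 4. Proofs

Replace $X_j$, $\delta_j$, $J$ and $g$ by $X_j/\sigma$, $\delta_j/\sigma$, $J/\sigma$ and $g(\sigma\,\cdot)$. This leaves $K_n$, $\tau$ and the weighted loss unchanged. It turns $D$ into $D\sigma$ and the bound in (8) into $\sigma^{2j-2k}C_G$. The loss on $[a,b]$ becomes $\sigma$ times the loss on $[a/\sigma,b/\sigma]$. Among the bounds in (8), only the value of the one for $(j,k)=(\beta,0)$ matters below. We may therefore assume that $\sigma=1$.

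We write $\lambda=|J|/4$, so that

$$\lambda\le\tau/2,\qquad \big(2K_n/(e\lambda^2)\big)^{K_n}=n. \tag{11}$$

The symbol $\Xi$ stands for a generic factor $\exp(\text{const}\cdot\tau\sqrt{K_n})$. It absorbs constants and fixed powers of $K_n$. Inequalities involving $n$ are asserted for sufficiently large $n$.

**Proof of Lemma 1.** By (11) and D1 we have $K_n\le\log n$. In the i.i.d. case, each cell has probability at least $\pi_n=\text{const}\cdot K_n^{-2}$. By Chernoff's bound, the probability that some cell has fewer than $n\pi_n/2$ points is at most $\lceil4K_n^2\rceil\exp(-n\pi_n/8)=O(e^{-K_n})$. As $\pi_n/2\ge\exp(-\sqrt{K_n})$, Condition D2 follows.

Under Condition D of [7], the quantities $\tau$, $|J|$ and $1/|J|$ are bounded. So (9) gives $K_n\sim\log n/\log\log n$, and D1 holds. The random design has just been treated. For the fixed design, each cell contains at least $\text{const}\cdot n/(K_n^2\log n)-1$ points, and this exceeds $n\exp(-\sqrt{K_n})$. ■

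**Proof of Lemma 2.** Let $\Pi$ be the monic polynomial of degree $N$ that vanishes at the nodes. Then $\max_I|\Pi|=2\lambda^N$, and $|\Pi(z)|\le(|z|+\tau)^N$ everywhere. Put $R=\sqrt{2N}$, so that $\tau\le\min\{R/2,R-1\}$. Hermite's interpolation formula (see [17]) states that

$$F(z)-F_N(z)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\Pi(z)F(\zeta)}{\Pi(\zeta)(\zeta-z)}\,d\zeta,\qquad|z|<R.$$

On the contour, $|F|\le e^{N/2+dR}$ and $|\Pi|\ge(R-\tau)^N\ge R^Ne^{-2N\tau/R}=R^Ne^{-\tau R}$. Hence, for $|z|\le R-1$,

$$|F(z)-F_N(z)|\le R\,e^{(d+\tau)R}\big(e/(2N)\big)^{N/2}|\Pi(z)|.$$

Both assertions follow. ■

**Proof of Theorem 1.** By (5),

$$E\|\hat g-g\|_w^2=\sqrt{2\pi}\sum_{k<M}E(\hat\theta_k-\theta_k)^2+\sqrt{2\pi}\sum_{k\ge M}\theta_k^2. \tag{12}$$

*Step 1: the omitted coefficients.* Since $(h_{k-1}\phi)'=-\sqrt k\,h_k\phi$, repeated integration by parts gives

$$\int g^{(\beta)}h_{k-\beta}\,\phi=\big(k(k-1)\cdots(k-\beta+1)\big)^{1/2}\theta_k,\qquad k\ge\beta.$$

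There are no boundary terms, because by (8) all functions $g^{(j)}h_l\phi$ with $j\le\beta$ are integrable. Bessel's inequality and (8) now yield

$$\sqrt{2\pi}\sum_{k\ge M}\theta_k^2\le C_G(M-\beta+1)^{-\beta}=C_G(2K)^{-\beta}\big(1+O(\eta_n)\big). \tag{13}$$

It remains to show that the first sum in (12) is $O(K^{-\beta-1})$, uniformly over $\mathcal G$.

*Step 2: the error on $J$.* Let $\|\cdot\|_J$ be the supremum norm on $J$, and let $P_K$ interpolate $P$ at the $K$ Chebyshev nodes of $J$. Put $\nu=\lambda^K(e/(2K))^{K/2}$. By (6) and Lemma 2, $\|P-P_K\|_J\le\Xi\nu$. Since $K\le K_n$ and $2K/(e\lambda^2)\ge1$, relation (11) gives $1/n\le\nu^2$.

Let $\Omega$ be the event in D2, and let $q$ be a polynomial of degree less than $K$. Markov's inequality $\|q'\|_J\le2K^2\|q\|_J/|J|$ (see [18]) shows that $|q|\ge\|q\|_J/2$ on a cell containing a maximum point of $|q|$. Therefore, on $\Omega$,

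$$\sum_{j=1}^nq(X_j)^2\ge\tfrac14\,n\,e^{-\sqrt{K_n}}\,\|q\|_J^2. \tag{14}$$

Condition on the design $X=(X_1,\dots,X_n)$. The variables $e^{X_j^2/4}Y_j-P_K(X_j)$ are then independent, with means $(P-P_K)(X_j)$. By (3), their variances are at most $\text{const}\cdot\exp(\tau^2/2+2D\tau)\le\Xi$. The vector $((\hat P-P_K)(X_j))_{j\le n}$ is the orthogonal projection of the vector of these variables onto a subspace of dimension at most $K$. Thus

$$E\Big(\sum_{j=1}^n(\hat P-P_K)(X_j)^2\,\Big|\,X\Big)\le n\|P-P_K\|_J^2+K\Xi\le n\,\Xi\,\nu^2.$$

With (14) this gives

$$E\big(1_\Omega\|\hat P-P_K\|_J^2\big)\le\Xi\,\nu^2. \tag{15}$$

*Step 3: the error in the complex plane.* Let $x_0$ be the midpoint of $J$, and put $w=(z-x_0)/(2\lambda)$. Bernstein's growth inequality (see [18]) states that a polynomial $q$ of degree at most $K$ satisfies $|q(z)|\le\|q\|_J\max_\pm|w\pm\sqrt{w^2-1}|^K$. Since $|x_0|+2\lambda\le\tau$, we have

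$$|w\pm\sqrt{w^2-1}|\le2|w|+1\le(|z|+\tau)/\lambda .$$

Apply this to $q=\hat P-P_K$, and apply Lemma 2 to $P-P_K$. We obtain

$$|\hat P(z)-P(z)|\le Z\Big(\frac e{2K}\Big)^{K/2}(|z|+\tau)^K,\qquad|z|\le\sqrt{2K}-1, \tag{16}$$

where $Z=\Xi+\|\hat P-P_K\|_J/\nu$. By (15), $E(1_\Omega Z^2)\le\Xi$.

*Step 4: the estimated coefficients.* Let $k<M$ and $R=\sqrt{k+1}$, so that $R^2\le2K(1-\eta)$. Note that $\tau/\sqrt K\sim\eta_n^{5/2}=o(\eta)$. Consequently $R\le\sqrt{2K}-1$, and

$$u:=(R+\tau)^2/(2K)\le1-\eta/2 .$$

The $k$th Taylor coefficient of $e^{-z^2/4}(\hat P(z)-P(z))$ is $(\tilde\theta_k-\theta_k)/\sqrt{k!}$. We use Cauchy's estimate on $|z|=R$, the bound (16), and $k!\le(k+1)^{k+1}e^{-k}$. This gives

$$(\tilde\theta_k-\theta_k)^2\le k!\,R^{-2k}e^{R^2/2}Z^2(eu)^K\le eR^2e^{-R^2/2}Z^2(eu)^K .$$

Now $R^2/2=Ku-R\tau-\tau^2/2$, and $ue^{1-u}\le\exp(-(1-u)^2/2)$ for $0<u\le1$. Hence

$$(\tilde\theta_k-\theta_k)^2\le\Xi\,Z^2(ue^{1-u})^K\le\Xi\,Z^2\exp(-K\eta^2/8).$$

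The $\theta_k$ are bounded uniformly over $\mathcal G$. So truncation at $\pm K$ does not increase the error, and $|\hat\theta_k-\theta_k|\le2K$. It follows that

$$\sum_{k<M}E(\hat\theta_k-\theta_k)^2\le\Xi\exp(-K\eta^2/8)+O(K^3e^{-K}).$$

Finally, $\log\Xi=o(K\eta^2)$ and $K\eta^2\ge\text{const}\cdot K^{3/5}$. The right side is therefore $O(K^{-\beta-1})$, and (12) and (13) give the theorem. ■

For Lemma 3 we need to know that linear combinations of the functions $\phi(\cdot-x_m)$ have almost no frequencies above $\omega$. Write $f^{ft}(u)=\int e^{iuy}f(y)\,dy$. Vectors carry the Euclidean norm and matrices the operator norm, both denoted by $|\cdot|$. In the next two proofs all constants are absolute, and $N$ is sufficiently large. In the setting of Lemma 3 we have $N\le L\le4N$ and $\omega\asymp\sqrt N$.

**Lemma 4.** *In the setting of Lemma 3, let the components of $\xi=(\xi_1,\dots,\xi_N)^T$ form an orthonormal basis, in $L_2(\mathbb R)$, of the real span of $\phi(\cdot-x_1),\dots,\phi(\cdot-x_N)$. Then, for real $x,y,u$,*

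$$|\xi(x+iy)|\le\mathrm{const}\cdot N\exp\big(-x^2/(8N)\big)\qquad\text{if }|y|\le3/\omega, \tag{17}$$

$$|\xi^{ft}(u)|\le\mathrm{const}\cdot N\exp\big(-N^{1/4}-(|u|-\omega)\big)\qquad\text{if }|u|\ge\omega. \tag{18}$$

**Proof of Lemma 4.** The Hermite functions $\psi_k(z)=\pi^{-1/4}h_k(\sqrt2z)e^{-z^2/2}$ are orthonormal in $L_2(\mathbb R)$ and satisfy $\psi_k^{ft}=\sqrt{2\pi}\,i^k\psi_k$. By (4),

$$\phi(z-x)=(4\pi)^{-1/4}e^{-x^2/4}\sum_{k\ge0}\psi_k(z)\frac{x^k}{\sqrt{2^kk!}}.$$

Let $f$ be a component of $\xi$. Then $f=\sum_kf_k\psi_k$, where $\sum_kf_k^2=1$ and

$$f_k=\mu_k/\sqrt{2^kk!},\qquad\mu_k=\sum_{m=1}^N\gamma_mx_m^k,$$

for some real $\gamma_1,\dots,\gamma_N$.

We first show that $f_k$ decays geometrically beyond $L$. Put $A(w)=\prod_m(1-x_mw)$. Then $\sum_k\mu_kw^k=Q(w)/A(w)$ for a polynomial $Q$ of degree less than $N$. Hence $Q$ arises from $A(w)\sum_{j<N}\mu_jw^j$ by deleting all powers of degree at least $N$.

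Let $R=\sqrt{N/6}\ge2\tau$. The norm $\sum_k|a_k|R^{-k}$ of a power series $\sum_ka_kw^k$ is submultiplicative and does not increase when terms are deleted. The norms of $A$ and $1/A$ are at most $(1+\tau/R)^N$ and $(1-\tau/R)^{-N}$, respectively. Their product is at most $e^{3N\tau/R}\le e^{8\tau\sqrt N}$. Thus

$$|\mu_k|\le e^{8\tau\sqrt N}\sum_{j<N}|\mu_j|R^{k-j}.$$

For $j<N\le k$ we have $k!/j!\ge(k/e)^{k-j}\ge(N/e)^{k-j}$, so that

$$R^{k-j}\Big(\frac{2^jj!}{2^kk!}\Big)^{1/2}\le(e/12)^{(k-j)/2}\le2^{j-k}.$$

Since $|f_j|\le1$ and $e^8<2^{12}$, we conclude that $|f_k|\le e^{8\tau\sqrt N}2^{N-k}\le2^{L-k}$ for $k\ge N$. In particular,

$$\sum_{k\ge0}r^{-k}f_k^2\le r^{-L}\Big(1+\sum_{m\ge0}(4r)^{-m}\Big)\le3r^{-L},\qquad 1/2\le r<1. \tag{19}$$

Let $0<\kappa\le1/3$ and $r=(1-\kappa)/(1+\kappa)$. Mehler's formula (see [19]), evaluated at $z=x+iy$ and $\bar z$, reads

$$\sum_{k\ge0}r^k|\psi_k(z)|^2=\big(\pi(1-r^2)\big)^{-1/2}\exp\big(-\kappa x^2+y^2/\kappa\big).$$

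The prefactor is at most $\kappa^{-1/2}$, and $r^{-L}\le\exp(2L\kappa(1+\kappa^2))$. By (19) and the Cauchy–Schwarz inequality,

$$\Big(\sum_{k\ge0}|f_k||\psi_k(z)|\Big)^2\le3\kappa^{-1/2}\exp\big(2L\kappa(1+\kappa^2)-\kappa x^2+y^2/\kappa\big). \tag{20}$$

The left side dominates $|f(z)|^2$. For real $z=u$ it also dominates $|f^{ft}(u)|^2/(2\pi)$.

For (17), take $\kappa=1/L$ and sum over the $N$ components. For (18), take $\kappa=L^{-1/4}$. At $z=u$ with $|u|\ge\omega$, the exponent in (20) is then

$$-2L^{1/4}-\kappa(u^2-\omega^2)\le-2N^{1/4}-2(|u|-\omega),$$

because $\kappa\omega\ge1$. Summing over the components gives (18). ■

**Proof of Lemma 3.** Let $\xi$ be as in Lemma 4. Put $s=\exp(-N^{1/4})$ and $t_l=t+l\Delta$, where $t$ ranges over the strip $\mathcal T=\{t\in\mathbb C:|\operatorname{Im}t|<1/\omega\}$. From (17) and Cauchy's estimate,

$$\sup_{|\operatorname{Im}z|\le2/\omega}|\xi'(z)|\le\text{const}\cdot N^{3/2},\qquad\sup_{t\in\mathcal T}\sum_{l\in\mathbb Z}|\xi(t_l)|^2\le\text{const}\cdot N^3. \tag{21}$$

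*Step 1: the unperturbed alternating sum.* Define

$$B(t)=\frac i\pi\sum_{m\text{ odd}}\frac1m\,\xi^{ft}(m\omega)e^{-im\omega t}.$$

By (18), $B$ is holomorphic on $\mathcal T$, and $|B|\le\text{const}\cdot Ns$ there. It is real on $\mathbb R$ and satisfies $B(t+\Delta)=-B(t)$. Poisson's summation formula gives

$$B'(t)=\frac1\Delta\sum_{m\text{ odd}}\xi^{ft}(m\omega)e^{-im\omega t}=\sum_{l\in\mathbb Z}(-1)^l\xi(t_l). \tag{22}$$

*Step 2: the Gram matrix of the lattice.* Let $\Gamma(t)=\sum_l\xi(t_l)\xi(t_l)^T$. Again by Poisson's formula, which extends to $\mathcal T$ by analyticity,

$$\Delta\Gamma(t)=\sum_{m\in\mathbb Z}(\xi\xi^T)^{ft}(2m\omega)e^{-2im\omega t}.$$

The term $m=0$ is the identity matrix $I_N$. For $m\ne0$,

$$|(\xi\xi^T)^{ft}(2m\omega)|\le\frac1{2\pi}\int|\xi^{ft}(u)|\,|\xi^{ft}(2m\omega-u)|\,du\le\text{const}\cdot N^{3/2}s\,e^{-(|m|-1)\omega}.$$

To see the last inequality, note that one of $|u|$ and $|2m\omega-u|$ is at least $|m|\omega$. Then apply the Cauchy–Schwarz inequality with (18) and $\int|\xi^{ft}|^2=2\pi N$. Since $|e^{-2im\omega t}|\le e^{2|m|}$ on $\mathcal T$, we get

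$$\sup_{t\in\mathcal T}|\Delta\Gamma(t)-I_N|\le\text{const}\cdot N^{3/2}s. \tag{23}$$

*Step 3: a fixed point.* For $t\in\mathcal T$ and $c\in\mathbb C^N$ with $|c|<2\sqrt s$, put

$$\Psi(t,c)=B(t)+\sum_{l\in\mathbb Z}(-1)^l\int_{t_l}^{t_l+(-1)^lc^T\xi(t_l)}\xi(z)\,dz .$$

By (17), each segment of integration has length at most $\text{const}\cdot N\sqrt s<1/\omega$, and the series converges locally uniformly. So $\Psi$ is holomorphic. It is real for real arguments, and a shift of the index shows that

$$\Psi(t+\Delta,-c)=-\Psi(t,c). \tag{24}$$

Its Jacobian with respect to $c$ is

$$\partial_c\Psi(t,c)=\sum_{l\in\mathbb Z}\xi\big(t_l+(-1)^lc^T\xi(t_l)\big)\,\xi(t_l)^T .$$

By (21), this differs from $\Gamma(t)$ by at most $\text{const}\cdot N^{9/2}\sqrt s$ in norm. In view of (23) and Step 1, for large $N$ we have

$$|I_N-\Delta\,\partial_c\Psi(t,c)|\le1/2,\qquad\Delta|\Psi(t,0)|=\Delta|B(t)|\le\sqrt s/2.$$

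Hence, for each $t\in\mathcal T$, the map $c\mapsto c-\Delta\Psi(t,c)$ sends the ball $|c|\le\sqrt s$ into itself and is a contraction with constant $1/2$.

Start the iteration of this map at $c=0$. Every iterate is holomorphic in $t$ and real for real $t$. By (24), it changes sign when $t$ is replaced by $t+\Delta$. The iterates converge uniformly on $\mathcal T$, so their limit $c(t)$ inherits these three properties. It also satisfies $|c(t)|\le\sqrt s$ and $\Psi(t,c(t))=0$.

*Step 4: conclusion.* Set $v(t)=c(t)^T\xi(t)$. This function is holomorphic on $\mathcal T$, bounded there by $\text{const}\cdot N\sqrt s$, and real on $\mathbb R$. Cauchy's estimate gives $|v^{(j)}|\le\text{const}\cdot j!\,\omega^jN\sqrt s$ on $\mathbb R$, which implies the stated bounds.

Since $c(t_l)=(-1)^lc(t)$, we have $v(t_l)=(-1)^lc(t)^T\xi(t_l)$. The equation $\Psi(t,c(t))=0$ therefore reads

$$B(t)+\sum_{l\in\mathbb Z}(-1)^l\int_{t_l}^{S(t_l)}\xi(z)\,dz=0 .$$

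Differentiating term by term and using (22), we obtain $\sum_l(-1)^l\xi(S(t_l))S'(t_l)=0$. Each $\phi(\cdot-x_m)$ is a linear combination of the components of $\xi$, so (10) follows. ■

**Proof of Theorem 2.** Let $N=\lceil K_n+\tau\sqrt{K_n}\rceil$, and apply Lemma 3 to the $N$ Chebyshev nodes $x_1,\dots,x_N$ of $J$. This is possible by D1, and

$$\omega^2=2K_n\big(1+O(\tau/\sqrt{K_n})\big). \tag{25}$$

For large $n$ we have $|v|\le1$, $1/2\le S'\le2$ and $\Delta\le1/2$. In particular, $S$ has a smooth inverse $T:\mathbb R\to\mathbb R$.

*Step 1: two regression functions.* We have $T(y)-y=-v(T(y))$ and $T'=1/(1+v'\circ T)$. By induction, $T(y)-y$ and its first $\beta$ derivatives are $O(\exp(-N^{1/4}/3))$, uniformly in $y$. Define

$$g_n(y)=\alpha\sin(\omega T(y)),$$

with $\alpha>0$ chosen so that $\|g_n^{(\beta)}\|_w^2=C_G$. The chain rule gives, uniformly in $y$,

$$g_n^{(j)}(y)=\alpha\omega^j\big(\sin(\omega y+j\pi/2)+O(1/N)\big),\qquad0\le j\le\beta .$$

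Also, $\int\sin^2(\omega y+\vartheta)e^{-y^2/2}dy=\sqrt{\pi/2}+O(e^{-2\omega^2})$ for every $\vartheta$. Hence $\alpha^2=\sqrt{2/\pi}\,C_G\,\omega^{-2\beta}(1+O(1/N))$, and

$$\|g_n\|_w^2=C_G\,\omega^{-2\beta}\big(1+O(1/N)\big),\qquad\int_a^bg_n^2=\frac{b-a}{\sqrt{2\pi}}\,C_G\,\omega^{-2\beta}(1+o(1)). \tag{26}$$

For $j<\beta$ the left side of (8) is $O(\omega^{2j-2\beta})=o(1)$, and $\sup|g_n|\to0$. Thus $g_n$ and $-g_n$ belong to $\mathcal G$.

*Step 2: reduction to the phase.* Let $x\in\mathbb R$ and $\delta\sim N(0,1)$. Define $U^+$ and $U^-$ by reducing $T(x+\delta)$ and $T(x+\delta)+\Delta$, respectively, modulo $2\Delta$. Since $\omega\Delta=\pi$,

$$\pm g_n(x+\delta)=\alpha\sin(\omega U^\pm). \tag{27}$$

With $t_l=t+l\Delta$, the densities of $U^+$ and $U^-$ on $[0,2\Delta)$ are

$$f_x^+(t)=\sum_{l\text{ even}}\phi(S(t_l)-x)S'(t_l),\qquad f_x^-(t)=\sum_{l\text{ odd}}\phi(S(t_l)-x)S'(t_l).$$

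Each sum runs over a lattice of mesh $2\Delta\le1$. So the bounds on $v$ and $S'$ give

$$\text{const}/\Delta\le f_x^\pm(t)\le\text{const}/\Delta\qquad\text{for all real }x\text{ and }t. \tag{28}$$

*Step 3: the two phase distributions are close.* For fixed $t$, consider the entire function

$$d_t(z)=\sum_{l\in\mathbb Z}(-1)^l\phi(S(t_l)-z)S'(t_l).$$

For real $z=x$ it equals $f_x^+(t)-f_x^-(t)$. By (28), $|d_t(z)|\le\text{const}\cdot\Delta^{-1}\exp((\operatorname{Im}z)^2/2)$. Therefore $F(z)=\Delta e^{z^2/4}d_t(z)$ satisfies $|F(z)|\le\text{const}\cdot e^{|z|^2/4}$. By (10), $F$ vanishes at all $N$ nodes, so its interpolation polynomial is zero. Lemma 2 yields

$$|f_x^+(t)-f_x^-(t)|\le\Delta^{-1}\,\Xi\,\big(e\lambda^2/(2N)\big)^{N/2},\qquad x\in J .$$

Together with (28), this gives

$$\chi^2:=\sup_{x\in J}\int_0^{2\Delta}\frac{(f_x^+(t)-f_x^-(t))^2}{f_x^-(t)}\,dt\le\Xi\Big(\frac{e\lambda^2}{2K_n}\Big)^N .$$

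Now use (11), $N-K_n\ge\tau\sqrt{K_n}$ and $K_n/\tau^2\to\infty$. We find that

$$n\chi^2\le\Xi\Big(\frac{e\tau^2}{8K_n}\Big)^{\tau\sqrt{K_n}}\le\exp(-\sqrt{K_n}).$$

For any design in $J^n$, the total variation distance between the product densities $\prod_jf_{X_j}^+$ and $\prod_jf_{X_j}^-$ is consequently at most

$$\tfrac12\big((1+\chi^2)^n-1\big)^{1/2}\le\exp(-\sqrt{K_n}/2).$$

Let $\mathbb P_+$ and $\mathbb P_-$ be the distributions of the data under $g_n$ and $-g_n$. By (27), under both hypotheses the responses arise from the phases by the same random map $u_j\mapsto\alpha\sin(\omega u_j)+\varepsilon_j$. Applying a common random map cannot increase total variation, and the design has the same distribution under both hypotheses. Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\exp(-\sqrt{K_n}/2)$.

*Step 4: the risk.* Let $\|\cdot\|$ denote either $\|\cdot\|_w$ or the norm of $L_2[a,b]$. For every estimator, $\|\hat g-g_n\|^2+\|\hat g+g_n\|^2\ge2\|g_n\|^2$. Integrating with respect to the measure $\min(\mathbb P_+,\mathbb P_-)$, we obtain

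$$\sup_{g\in\mathcal G}E\|\hat g-g\|^2\ge\|g_n\|^2\big(1-\exp(-\sqrt{K_n}/2)\big).$$

Both assertions now follow from (25) and (26). ■

**Proof of Proposition 1.** Let $\omega^2=m_n+m_n^{3/4}$ and $g(y)=\alpha\sin(\omega y)$, with $\alpha$ chosen so that $\|g^{(\beta)}\|_w^2=C_G$. As in Step 1 of the previous proof, $g\in\mathcal G$ and $\|g\|_w^2\sim\alpha^2\sqrt{\pi/2}\sim C_Gm_n^{-\beta}$.

Here $p(z)=\alpha e^{-\omega^2/2}\sin(\omega z)$, so (5) gives $\theta_k^2\le\alpha^2e^{-\omega^2}\omega^{2k}/k!$. Chebyshev's inequality for the Poisson distribution with mean $\omega^2$ shows that

$$\sum_{k\le m_n}\theta_k^2\le\alpha^2\omega^2m_n^{-3/2}=o(\alpha^2).$$

Every polynomial $q$ of degree at most $m_n$ therefore satisfies

$$\|q-g\|_w^2\ge\sqrt{2\pi}\sum_{k>m_n}\theta_k^2=C_Gm_n^{-\beta}(1-o(1)).\qquad■$$
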